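\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Tr}{\operatorname{Tr}}
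\newcommand{\avg}{\operatorname{avg}}

\title{Dimension-Free Rounding for\\ Spectrally Constrained Matrix Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a global approximation guarantee for generalized semidefinite programs, which minimize a linear function of a symmetric matrix subject to $m$ linear inequalities on its entries and a convex constraint on its ordered eigenvalues.
We round any point of the natural convex relaxation to a matrix that meets the spectral constraint exactly, deterministically and in polynomially many real-number operations.
The objective and each linear constraint increase by at most $\sqrt{\ln(m+1)/2}+\epsilon$ times the product of the eigenvalue spreads of the corresponding data matrix and of the solution.
This bound is independent of the dimension, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$ no polynomial-time algorithm improves its worst case by more than a constant factor.
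Behind it is a structural theorem: every matrix in the convex hull of an isospectral orbit is the mean of a distribution on the orbit under which all linear functionals obey a dimension-free Hoeffding bound.
The same distribution is dominated in convex order by a Gaussian. For every spectrum, the scale of this Gaussian is within a factor $2\sqrt2$ of the smallest scale valid on the whole hull.
The Hoeffding bound extends, with a larger constant, to prescribed singular values.
\end{abstract}

\section{Introduction}
Many matrix optimization models restrict both the entries of a matrix and its eigenvalues.
Semidefinite programming is the best understood case, and it is tractable because its eigenvalue restriction defines a convex set of matrices.
Rank constraints, prescribed spectra, and most bounds on individual eigenvalues do not.
Garner, Lerman,  and Zhang \cite{glz} brought these problems into a single model, whose linear instance they call a \emph{generalized semidefinite program}. We study it in the form
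\begin{align}\label{eq:model}
\min&\;\langle \bA_0,\bX\rangle\\
\text{s.t.}&\;\langle \bA_\ell,\bX\rangle\le b_\ell,\quad \ell=1,\dots,m,\nonumber\\
&\;\blambda(\bX)\in\cC,\quad \bX\in\Symn.\nonumber
\end{align}
Here $\Symn$ is the space of real symmetric matrices, $\blambda(\bX)$ lists the eigenvalues in nonincreasing order, and $\cC$ is a convex subset of $\R^n_\ge:=\{\bx\in\R^n \mid x_1\ge\dots\ge x_n\}$. An equality counts as two inequalities.

Without coordinate constraints, \eqref{eq:model} reduces to one spectral decomposition and one convex program \cite{sco,gowda,ito}.
With them it is NP-hard, even when $\cC$ is a single point \cite{llt}.
The method of \cite{glz} computes approximate KKT points. It found global minimizers in most of the random tests reported there, but it carries no global guarantee.
For related problems over orthogonal frames, convex relaxations are exact when the constraints are few or specially structured \cite{rsw,songxia}.
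For rank constraints there are two general tools: the extreme point bounds of Barvinok and Pataki \cite{barvinok,pataki}, and relaxation followed by Gaussian randomization \cite{sdr,syz}. Neither produces a prescribed spectrum.

This paper supplies a rounding procedure for an arbitrary spectrum and determines the worst-case approximability of \eqref{eq:model} up to a constant factor.
Write $w(\bA):=\lambda_1(\bA)-\lambda_n(\bA)$ for the eigenvalue \emph{spread}.
From any feasible point $\bY$ of the convex relaxation of \eqref{eq:model} we compute $\bX$ with $\blambda(\bX)\in\cC$ and
\begin{equation}\label{eq:headline}
\langle \bA_\ell,\bX\rangle\le\langle \bA_\ell,\bY\rangle+\Big(\sqrt{\tfrac12\ln(m+1)}+\epsilon\Big)\,w(\bA_\ell)\,w(\bX),\qquad \ell=0,\dots,m;
\end{equation}
see Theorem~\ref{thm:deterministic}.
No constraint qualification or assumption on eigenvalue multiplicities is needed, and $n$ does not appear in the bound.
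The order $\sqrt{\ln m}$ is optimal for the relaxation and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every polynomial-time algorithm (Theorem~\ref{thm:hard}).

The underlying result is Theorem~\ref{thm:rounding}. It represents $\bY$ as the mean of a single distribution on matrices with the required spectrum, chosen without reference to the data $\bA_\ell$.
This distribution satisfies a Hoeffding bound for every linear functional and a Gaussian comparison for every convex function. When the spectrum is nonnegative, it also satisfies a multiplicative Chernoff bound for every positive semidefinite functional.

The closest earlier results we know concern special cases.
For constraints of projection type, Tantipongpipat et al.\ \cite{fair} give an iterative rounding whose error bound can grow like $\sqrt m$.
When $\bY$ is a multiple of the identity, one can sample the orbit uniformly and apply classical concentration on the orthogonal group \cite{vershynin}. Exact convex-order comparisons for this case follow from the expected-spectrum criterion of Ercan \cite[Theorem~22.8]{ercan}.
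The difficulty addressed here is that a solution of the relaxation may lie anywhere in the convex hull, including on or near its boundary.

\begin{remark}
Operations are counted in the real-number model with square roots, exponentials, and logarithms, starting from a solution of the relaxation and its spectral decomposition.
The spectral constraint is met exactly. The coordinate constraints are met approximately, and exactly when $\bY$ has enough slack to absorb the error in \eqref{eq:headline}.
We do not treat the tensor models of \cite{glz}.
\end{remark}

\section{Motivating Examples}
Three examples indicate the size of the error terms. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Generalized Semidefinite Programs}
Over the matrices with a given spectrum, $\langle\bA,\bX\rangle$ can range over an interval of length $\frac n2 w(\bA)w(\bX)$. This happens when each of the two matrices has two eigenvalues of multiplicity $n/2$.
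On that scale, the error in \eqref{eq:headline} is a fraction $O(\sqrt{\ln (m+1)}/n)$ of the range, which tends to zero whenever $\ln m=o(n^2)$.

No such bound holds if the eigenvectors are fixed.
The origin is in the convex hull of the balanced vectors $\bx\in\{\pm1\}^n$, yet $\|\bm H\bx\|_\infty\ge\sqrt n$ for every such $\bx$ and every Hadamard matrix $\bm H$.
The freedom to rotate is what removes the dimension.

\subsection{Principal Component Analysis with Many Criteria}
Given covariance matrices $\bA_1,\dots,\bA_m\succeq\bm0$ of $m$ groups, fair principal component analysis seeks a rank-$d$ orthogonal projection $\bX$ maximizing $\min_\ell\langle\bA_\ell,\bX\rangle$.
The rounding procedures of \cite{fair} either add about $\sqrt{2m}$ dimensions or have a loss bounded by a sum of about $\sqrt{2m}$ singular values of averages of the $\bA_\ell$.
Theorem~\ref{thm:deterministic}, applied to the matrices $-\bA_\ell$, returns a projection of rank exactly $d$. Relative to the relaxation, group $\ell$ loses at most $(\sqrt{\ln(m+1)/2}+\epsilon)\|\bA_\ell\|$.

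\subsection{Inverse Eigenvalue Problems and Matrix Completion}
Suppose that the spectrum and an arbitrary set of entries of a symmetric matrix are prescribed, and that the relaxation is feasible.
If consecutive eigenvalues differ by $O(1/n)$, then Theorem~\ref{thm:rounding}(iii), applied to the largest entrywise deviation from $\bY$, gives a matrix with exactly this spectrum which matches all prescribed entries to within $O(\sqrt{\ln n/n})$.
The number and pattern of the prescribed entries play no role.

\section{A Convex Relaxation}
We assume $n\ge2$. For $\by,\blambda\in\R^n_\ge$, the majorization relation $\by\prec\blambda$ means that $\sum_{i\le k}y_i\le\sum_{i\le k}\lambda_i$ for all $k$, with equality at $k=n$.
The \emph{orbit} of $\blambda$ is $\{\bX\in\Symn\mid\blambda(\bX)=\blambda\}$, and its convex hull is $\{\bY\mid\blambda(\bY)\prec\blambda\}$.
We relax \eqref{eq:model} to
\begin{align}\label{eq:relax}
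\min&\;\langle \bA_0,\bY\rangle\\
\text{s.t.}&\;\langle \bA_\ell,\bY\rangle\le b_\ell,\quad \ell=1,\dots,m,\nonumber\\
&\;\blambda(\bY)\prec\blambda,\quad \blambda\in\cC,\quad \bY\in\Symn.\nonumber
\end{align}
This program is jointly convex in $(\bY,\blambda)$, and Zhao \cite[Theorem~3.1]{zhao} showed that it replaces the spectral constraint set by its convex hull.
When $\cC$ is a polyhedron, \eqref{eq:relax} is a semidefinite program of polynomial size \cite{alizadeh}.

Fix a pair $(\bY,\blambda)$ with $\by:=\blambda(\bY)\prec\blambda$.
Like the method of \cite{glz}, our procedure treats eigenvalues and eigenvectors separately. The eigenvalues travel from $\by$ to $\blambda$ along a deterministic path, which is a parametric form of the pool-adjacent-violators algorithm \cite{pav}.

\begin{definition}[Spectral Path]\label{def:path}
Given a partition of $\{1,\dots,n\}$ into intervals, called blocks, and a time $\tau\in[0,1]$, set
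\[
p_i(\tau):=\avg_B(\by-\tau\blambda)\quad\text{for } i\in B,\qquad \bz(\tau):=\tau\blambda+\bm p(\tau),
\]
where $\avg_B$ is the average of the entries indexed by the block $B$.
Start with singleton blocks at $\tau=0$ and increase $\tau$ to $1$, merging adjacent blocks whenever their values of $\bm p$ are equal.
Let $\cP(\tau)$ be the partition after all merges at time $\tau$.
\end{definition}

There are at most $n-1$ merge times, and each solves a linear equation.

\begin{lemma}\label{lem:path}
The path $\bz$ is continuous and piecewise linear, and it has the following properties.
\begin{enumerate}
\item[(a)] $\bz(0)=\by$ and $\bz(1)=\blambda$.
\item[(b)] If $i,j\in B\in\cP(\tau)$, then $z_i(\tau)-z_j(\tau)=\tau(\lambda_i-\lambda_j)$. For $\tau<1$, the right derivative of $z_i$ is $\lambda_i-\avg_B(\blambda)$.
\item[(c)] $\lambda_1\ge z_1(\tau)\ge\dots\ge z_n(\tau)\ge\lambda_n$ and $\sum_i z_i(\tau)=\sum_i\lambda_i$.
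\end{enumerate}
\end{lemma}
\begin{proof}
Merging two blocks with equal averages leaves $\bm p$ unchanged. Hence $\bm p$ is continuous and $\bm p(0)=\by$.
Adjacent blocks merge as soon as their values meet, so $\bm p(\tau)\in\R^n_\ge$ for all $\tau$.
At $\tau=1$ the value on the first block is nonpositive because $\by\prec\blambda$. Thus all entries of $\bm p(1)$ are nonpositive. They sum to zero, so $\bm p(1)=\bm0$, which proves (a).

Part (b) is immediate from the definition.
The vector $\bz(\tau)$ is a sum of two nonincreasing vectors. By (b), $z_1$ is nondecreasing in $\tau$, $z_n$ is nonincreasing in $\tau$, and $\sum_iz_i$ is constant. Together with (a), this gives (c).
\end{proof}

Property (b) is the reason for choosing this path. Inside every block, the current eigenvalue gaps equal the final gaps times the same factor $\tau$. Blocks of all sizes therefore finish at the same time, and the analysis does not have to add up errors over different scales.

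\section{Algorithm}
As $\tau$ grows, the eigenvalues in each block move away from their average. A random rotation within the block has the opposite effect on the expected matrix.
Algorithm~\ref{alg:round} chooses the angle so that the two effects cancel exactly.

\begin{algorithm}[ht]
\caption{Rounding to a prescribed spectrum}\label{alg:round}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\bY=\bQ\Diag(\by)\bQ^\top$ with $\bQ=[\bq_1|\cdots|\bq_n]$ orthogonal; $\blambda$ with $\by\prec\blambda$; step size $h\in(0,1/n^2)$
\State Choose a grid $n^2h=\tau_0<\dots<\tau_K=1$ which contains all merge times in this range, with $h_k:=\tau_{k+1}-\tau_k\le h$ and $K\le 1/h+n$
\For{$k=0,\dots,K-1$}
\State Choose an ordered pair $(i,j)$ of distinct indices uniformly at random\label{line:pair}
\If{$i$ and $j$ lie in the same block $B\in\cP(\tau_k)$}
\State Set $s:=\sqrt{n(n-1)h_k/(2|B|\tau_{k+1})}$ and $c:=\sqrt{1-s^2}$
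\State Replace $(\bq_i,\bq_j)$ by $(c\,\bq_i+s\,\bq_j,\;-s\,\bq_i+c\,\bq_j)$
\EndIf
\EndFor
\State \Return $\bQ\Diag(\blambda)\bQ^\top$
\end{algorithmic}
\end{algorithm}

The choice of $\tau_0$ ensures $s^2\le1/4$. The output has spectrum $\blambda$ whichever pairs are chosen.
We write $\bQ_k$ for the basis after $k$ iterations and set
\[
\bX_k:=\bQ_k\Diag(\bz(\tau_k))\bQ_k^\top .
\]

Several ingredients are classical.
Plane rotations are the standard tool in constructive proofs of the Schur--Horn theorem \cite{chanli}.
That off-diagonal noise pushes eigenvalues apart is the mechanism of Dyson's Brownian motion \cite{dyson}.
Rounding by a martingale with small steps comes from discrepancy minimization \cite{bansal,lm}.

\section{Analysis}
The bounds involve three parameters of the target spectrum:
\[
w(\blambda):=\lambda_1-\lambda_n,\qquad
\delta(\blambda):=\max_{i<n}(\lambda_i-\lambda_{i+1}),\qquad
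\rho(\blambda):=\max_{i<j}\frac{\lambda_i-\lambda_j}{\sqrt{j-i+1}}.
\]
If $w(\blambda)=0$, then $\bY$ is already on the orbit. Otherwise we may rescale so that $w(\blambda)=1$.
The letter $C$ and the $O(\cdot)$ notation refer to absolute constants.

\subsection{One Iteration}
For an orthogonal matrix $\bQ=[\bq_1|\cdots|\bq_n]$, let $\bS_{ij}:=\bq_i\bq_j^\top+\bq_j\bq_i^\top$.

\begin{definition}[Admissible Potential]
A three times continuously differentiable function $\Phi:\Symn\times[0,1]\to\R$ is \emph{admissible} if, for all $\tau$ and all orthogonal $\bQ$, it satisfies
\begin{equation}\label{eq:admissible}
\partial_\tau\Phi+\frac\tau2\sum_{B\in\cP(\tau)}\;\sum_{\substack{i,j\in B\\ i<j}}\frac{(\lambda_i-\lambda_j)^2}{|B|}\,\nabla^2\Phi[\bS_{ij},\bS_{ij}]\le0
\end{equation}
at the point $(\bQ\Diag(\bz(\tau))\bQ^\top,\tau)$. Here $\nabla^2$ is the Hessian in the matrix variable.
\end{definition}

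\begin{lemma}\label{lem:step}
Let $w(\blambda)=1$. Then $\E[\bX_{k+1}\mid\bQ_k]=\bX_k$.
Suppose further that $\Phi$ is admissible and that $L_k$ bounds the norms of its derivatives of orders one to three on
$\{(\bX,\tau)\mid \|\bX-\bX_k\|_F\le2n\sqrt h,\ \tau_k\le\tau\le\tau_{k+1}\}$. Then
\[
\E[\Phi(\bX_{k+1},\tau_{k+1})\mid\bQ_k]\le\Phi(\bX_k,\tau_k)+CL_kn^3h_k^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $\bq_1,\dots,\bq_n$ be the columns of $\bQ_k$ and abbreviate $\tau':=\tau_{k+1}$.
If the chosen indices lie in one block, Lemma~\ref{lem:path}(b) gives $\bX_{k+1}-\bX_k=\bm N+\bm D$, where
\begin{align*}
\bm N&=\tau'(\lambda_i-\lambda_j)\,sc\,\bS_{ij},\\
\bm D&=\bQ_k\Diag\big(\bz(\tau')-\bz(\tau_k)\big)\bQ_k^\top-\tau'(\lambda_i-\lambda_j)\,s^2\,(\bq_i\bq_i^\top-\bq_j\bq_j^\top).
\end{align*}
Otherwise the same formulas hold with $s=0$.
Exchanging $i$ and $j$ reverses the sign of $\bm N$ and leaves $\bm D$ unchanged. In particular $\E\bm N=\bm0$.

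The matrix $\bm D$ is diagonal in the basis $\bQ_k$, and each unordered pair has probability $2/(n(n-1))$. Hence, for $a\in B$,
\[
\E\,\bq_a^\top\bm D\bq_a=h_k\big(\lambda_a-\avg_B(\blambda)\big)-\frac{h_k}{|B|}\sum_{b\in B}(\lambda_a-\lambda_b)=0 .
\]
This proves the first claim.

Since $\tau's^2\le n^2h_k/4$ and $\|\bz(\tau')-\bz(\tau_k)\|\le\sqrt n\,h_k$, we have
\[
\|\bm N\|_F\le n\sqrt{h_k},\qquad \|\bm D\|_F\le n^2h_k\le n\sqrt{h_k}.
\]
Expand $\Phi$ about $(\bX_k,\tau_k)$. The term linear in $\bm N+\bm D$ has mean zero, and so does $\nabla^2\Phi[\bm N,\bm D]$ by the sign symmetry.
The term $\nabla^2\Phi[\bm D,\bm D]$, the second-order terms involving $\tau$, and the third-order remainder are all $O(L_kn^3h_k^{3/2})$.
Up to this error, the expected change in $\Phi$ is $h_k\partial_\tau\Phi+\frac12\E\,\nabla^2\Phi[\bm N,\bm N]$, and
\[
\E\,\nabla^2\Phi[\bm N,\bm N]=h_k\sum_{B\in\cP(\tau_k)}\tau'c_B^2\sum_{\substack{i,j\in B\\ i<j}}\frac{(\lambda_i-\lambda_j)^2}{|B|}\,\nabla^2\Phi[\bS_{ij},\bS_{ij}],
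\]
where $c_B$ is the value of $c$ used in $B$ and singleton blocks contribute nothing.
The inner sum has magnitude at most $|B|L_k$, and $|\tau'c_B^2-\tau_k|\le n^2h_k$. Replacing $\tau'c_B^2$ by $\tau_k$ therefore costs at most $L_kn^3h_k^2$.
The result now follows from \eqref{eq:admissible}.
\end{proof}

\subsection{The Rounding Theorem}
Let $\bG$ be drawn from the Gaussian orthogonal ensemble: it is symmetric, and its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ elsewhere.

\begin{theorem}\label{thm:rounding}
Let $\blambda\in\R^n_\ge$ and let $\bY\in\Symn$ satisfy $\blambda(\bY)\prec\blambda$.
There is a random matrix $\bX$ with $\blambda(\bX)=\blambda$ and $\E\bX=\bY$ which has all of the following properties.
\begin{enumerate}
\item[(i)] For every $\bA\in\Symn$,
\[
\E\exp\langle\bA,\bX-\bY\rangle\le\exp\big(w(\bA)^2w(\blambda)^2/8\big).
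\]
\item[(ii)] If $\lambda_n\ge0$, then for every $\bA\succeq\bm0$ and every real $t$ with $\beta t<1$, where $\beta:=2\delta(\blambda)\|\bA\|$,
\[
\E\exp\big(t\langle\bA,\bX\rangle\big)\le\exp\Big(\frac{t\langle\bA,\bY\rangle}{1-\beta t}\Big).
\]
\item[(iii)] For every convex $f:\Symn\to\R$,
\[
\E f(\bX)\le\E f\Big(\bY+\frac{\rho(\blambda)}{\sqrt2}\,\bG\Big).
\]
\end{enumerate}
Any weak limit point, as $h\to0$, of the output distribution of Algorithm~\ref{alg:round} may serve as the law of $\bX$.
\end{theorem}
\begin{proof}
Normalize $w(\blambda)=1$, and write $\delta$ and $\rho$ for $\delta(\blambda)$ and $\rho(\blambda)$.
The orbit is compact, so the output distributions converge weakly along some sequence $h\to0$. Let $\bX$ have the limit law.
By Lemma~\ref{lem:path}, all iterates lie in a fixed compact set and $\|\bX_0-\bY\|_F\le n^{5/2}h$.
For a fixed admissible $\Phi$, the constants $L_k$ therefore have a common bound $L$, and the errors in Lemma~\ref{lem:step} sum to at most $CLn^3\sqrt h$.
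In the limit we obtain $\E\bX=\bY$ and
\begin{equation}\label{eq:limit}
\E\,\Phi(\bX,1)\le\Phi(\bY,0)\qquad\text{for every admissible }\Phi .
\end{equation}
It remains to choose three potentials. In the first two we write $a_{ij}:=\bq_i^\top\bA\bq_j$, so that $\langle\bA,\bS_{ij}\rangle=2a_{ij}$, and we set
\[
V:=\tau\sum_{B\in\cP(\tau)}\frac1{|B|}\sum_{i,j\in B}(\lambda_i-\lambda_j)^2a_{ij}^2 .
\]
Let $w_B$ be the spread of the entries of $\blambda$ in $B$. The blocks are disjoint intervals, so $\sum_Bw_B\le1$.

\emph{Part (i).} Take
\begin{equation}\label{eq:potential}
\Phi(\bm Z,\tau):=\exp\big(\langle\bA,\bm Z-\bY\rangle+(1-\tau^2)w(\bA)^2/8\big).
\end{equation}
The left side of \eqref{eq:admissible} equals $(V-\tau w(\bA)^2/4)\Phi$.
Subtracting a suitable multiple of the identity from $\bA$ reduces its norm to $w(\bA)/2$ without changing $a_{ij}$ for $i\ne j$. Thus $\sum_{j\ne i}a_{ij}^2\le w(\bA)^2/4$ for each $i$, and
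\[
V\le\frac{\tau w(\bA)^2}{4}\sum_Bw_B^2\le\frac{\tau w(\bA)^2}{4}.
\]
So $\Phi$ is admissible, and \eqref{eq:limit} is the claim.

\emph{Part (ii).} Take $\Phi(\bm Z,\tau):=\exp(u(\tau)\langle\bA,\bm Z\rangle)$ with $u(\tau):=t/(1-\beta t(1-\tau))$.
Since $u'=-\beta u^2$, the left side of \eqref{eq:admissible} at $\bm Z=\bQ\Diag(\bz(\tau))\bQ^\top$ equals $u^2(V-\beta\langle\bA,\bm Z\rangle)\Phi$.
For $i\in B$ put $\mu_i:=\lambda_i-\min_{j\in B}\lambda_j$. Within a block,
\[
(\lambda_i-\lambda_j)^2\le w_B(\mu_i+\mu_j)\le\delta|B|(\mu_i+\mu_j).
\]
We also have $\sum_ja_{ij}^2\le\|\bA\|a_{ii}$ because $\bA^2\preceq\|\bA\|\bA$, and $\tau\mu_i\le z_i(\tau)$ by Lemma~\ref{lem:path}(b),(c) and $\lambda_n\ge0$. Therefore
\[
V\le2\delta\|\bA\|\sum_i\tau\mu_ia_{ii}\le\beta\sum_iz_i(\tau)a_{ii}=\beta\langle\bA,\bm Z\rangle .
\]
Again $\Phi$ is admissible, and \eqref{eq:limit} is the claim.

\emph{Part (iii).} Suppose first that $f$ is Lipschitz. For $\kappa>0$ take
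\[
\Phi(\bm Z,\tau):=\E f\Big(\bm Z+\sqrt{\kappa+\rho^2(1-\tau^2)/2}\;\bG\Big).
\]
This function is smooth, and it is convex in $\bm Z$. The law of $\bG$ is invariant under orthogonal conjugation, so for any orthogonal $\bQ$ the heat equation reads
\[
\partial_\tau\Phi=-\frac{\tau\rho^2}{2}\Big(\sum_{i<j}\nabla^2\Phi[\bS_{ij},\bS_{ij}]+2\sum_i\nabla^2\Phi[\bq_i\bq_i^\top,\bq_i\bq_i^\top]\Big).
\]
Every Hessian term is nonnegative. If $i<j$ lie in $B$, then $|B|\ge j-i+1$, so $(\lambda_i-\lambda_j)^2/|B|\le\rho^2$. Hence $\Phi$ is admissible.
Apply \eqref{eq:limit} and let $\kappa\to0$.
A general convex $f$ is an increasing limit of Lipschitz convex functions, and monotone convergence completes the proof.
\end{proof}

\begin{remark}
Let $w(\blambda)>0$ and $r>0$. By Markov's inequality, (i) and (ii) give
\begin{gather*}
\Prob\big(\langle\bA,\bX-\bY\rangle> r\,w(\bA)w(\blambda)\big)\le e^{-2r^2},\\
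\Prob\Big(\big|\sqrt{\langle\bA,\bX\rangle}-\sqrt{\langle\bA,\bY\rangle}\big|> r\sqrt{\delta(\blambda)\|\bA\|}\Big)\le2e^{-r^2/2},
\end{gather*}
the second under the hypotheses of (ii). Thus $m$ positive semidefinite functionals keep their values up to a small relative error once each value is large compared with $\delta(\blambda)\|\bA_\ell\|\ln(m+1)$.
Part (iii) extends the method to any convex objective or penalty $f$:
\[
\inf_{(\bY,\blambda)}f(\bY)\;\le\;\inf_{\blambda(\bX)\in\cC}f(\bX)\;\le\;\inf_{(\bY,\blambda)}\E f\Big(\bY+\frac{\rho(\blambda)}{\sqrt2}\,\bG\Big),
\]
where the outer infima run over $\blambda\in\cC$ and $\blambda(\bY)\prec\blambda$.
\end{remark}

\subsection{Overall Guarantee}
An iteration has only $n(n-1)$ outcomes, so the method of pessimistic estimators \cite{raghavan} removes the randomness.

\begin{theorem}\label{thm:deterministic}
Let $m\ge1$, $\epsilon\in(0,1)$, and $\bA_0,\dots,\bA_m\in\Symn$.
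Given $\blambda\in\R^n_\ge$ and a spectral decomposition of a matrix $\bY$ with $\blambda(\bY)\prec\blambda$, a deterministic version of Algorithm~\ref{alg:round} uses $m\cdot\mathrm{poly}(n,\ln(m+1),1/\epsilon)$ real-number operations and returns $\bX$ with $\blambda(\bX)=\blambda$ and
\[
\langle\bA_\ell,\bX-\bY\rangle\le\Big(\sqrt{\tfrac12\ln(m+1)}+\epsilon\Big)\,w(\bA_\ell)\,w(\blambda),\qquad\ell=0,\dots,m .
\]
\end{theorem}
\begin{proof}
Normalize $w(\blambda)=1$. Every iterate has the same trace as $\bY$. We may therefore ignore the $\bA_\ell$ that are multiples of the identity, and shift and scale the others so that $w(\bA_\ell)=1$ and $\|\bA_\ell\|=1/2$.
Put $\eta:=\sqrt{8\ln(m+1)}\ge1$ and
\[
\Phi(\bm Z,\tau):=\sum_\ell\exp\big(\eta\langle\bA_\ell,\bm Z-\bY\rangle+(1-\tau^2)\eta^2/8\big).
\]
This is a sum of potentials of the form \eqref{eq:potential}, so it is admissible. In line~\ref{line:pair} of the algorithm, choose the pair which minimizes $\Phi(\bX_{k+1},\tau_{k+1})$.

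Let $M:=\eta^2\sqrt n$ and assume $h\le(Mn)^{-2}$. The derivatives of each exponent are bounded by $M$, so each exponent varies by $O(1)$ on the region in Lemma~\ref{lem:step}. We may thus take $L_k=CM^3\Phi(\bX_k,\tau_k)$.
The best pair is at least as good as a random one, which gives
\[
\Phi(\bX_{k+1},\tau_{k+1})\le\big(1+CM^3n^3h_k^{3/2}\big)\,\Phi(\bX_k,\tau_k).
\]
Combining these inequalities with $\|\bX_0-\bY\|_F\le n^{5/2}h$, we find
\[
\eta\max_\ell\langle\bA_\ell,\bX_K-\bY\rangle\le\ln\Phi(\bX_K,1)\le\ln(m+1)+\frac{\eta^2}8+CM^3n^3\sqrt h .
\]
The last term is at most $\epsilon$ when $h$ is a small constant multiple of $\epsilon^2(Mn)^{-6}$. Dividing by $\eta$ gives the bound.
There are at most $1/h+n$ iterations, and each evaluates $\Phi$ at most $n^2$ times.
\end{proof}

Applied to a minimizer of \eqref{eq:relax}, the theorem bounds the objective in terms of the \emph{global} optimal value of \eqref{eq:model}.
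It also yields exactly feasible points. Suppose $w(\blambda)\le W$ on $\cC$, and let
\[
\Delta_\ell:=\big(\sqrt{\ln(m+1)/2}+\epsilon\big)\,w(\bA_\ell)\,W .
\]
If \eqref{eq:relax} remains feasible with each $b_\ell$ replaced by $b_\ell-\Delta_\ell$, then any feasible point of this tightened program rounds to a feasible point of \eqref{eq:model}, at a cost of at most $\Delta_0$ in the objective.

When the eigenvalue gaps are small and the constraints are few, one can do better by first applying the extreme point argument of \cite{barvinok,pataki}.

\begin{proposition}\label{prop:few}
In the setting of Theorem~\ref{thm:deterministic}, there exists $\bX$ with $\blambda(\bX)=\blambda$ and
\[
\langle\bA_\ell,\bX-\bY\rangle\le\sqrt{(m+1)\ln(m+1)}\;w(\bA_\ell)\,\delta(\blambda),\qquad \ell=0,\dots,m.
\]
\end{proposition}
\begin{proof}
The matrices $\bY'$ with $\blambda(\bY')\prec\blambda$ and $\langle\bA_\ell,\bY'\rangle=\langle\bA_\ell,\bY\rangle$ for all $\ell$ form a compact convex set. Replace $\bY$ by one of its extreme points.
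Cut $\{1,\dots,n\}$ into intervals $I$ at the indices where the partial sums of $\blambda(\bY)$ and $\blambda$ agree.
In an eigenbasis, $\bY$ is a direct sum of blocks $\bY_I$ with $\blambda(\bY_I)\prec\blambda_I$, and all proper partial sum inequalities within a block are strict.
Small traceless perturbations of the blocks therefore preserve majorization, and extremality forces
\[
\sum_I\Big(\frac{|I|(|I|+1)}2-1\Big)\le m+1 .
\]
It follows that $v:=\sum_Iw(\blambda_I)^2\le\delta(\blambda)^2\sum_I(|I|-1)^2\le2(m+1)\delta(\blambda)^2$.

Now round the blocks independently. A principal submatrix of $\bA$ has spread at most $w(\bA)$, so Theorem~\ref{thm:rounding}(i) gives $\E\exp\langle\bA,\bX-\bY\rangle\le\exp(w(\bA)^2v/8)$.
By the usual maximal inequality, the expected maximum of $\langle\bA_\ell,\bX-\bY\rangle/w(\bA_\ell)$ over the nonscalar $\bA_\ell$ is at most $\sqrt{v\ln(m+1)/2}$.
\end{proof}

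For data of bounded spread and eigenvalue gaps of size $O(1/n)$, this error tends to zero whenever $m\ln m=o(n^2)$.

\subsection{Singular Values}
For constraints on singular values, the relaxation uses weak majorization, and the rounding reduces to the symmetric case.

\begin{theorem}\label{thm:singular}
Let $n\le p$, let $\sigma_1\ge\dots\ge\sigma_n\ge0$, and let $\bY\in\R^{n\times p}$ satisfy $\sum_{i\le k}\sigma_i(\bY)\le\sum_{i\le k}\sigma_i$ for all $k$.
There is a random matrix $\bX\in\R^{n\times p}$ with singular values $\sigma_1,\dots,\sigma_n$ such that
\[
\E\exp\langle\bA,\bX-\bY\rangle\le\exp\big(\tfrac52\,\sigma_1^2\|\bA\|^2\big)\qquad\text{for all }\bA\in\R^{n\times p}.
\]
\end{theorem}
\begin{proof}
After a singular value decomposition and deletion of the last $p-n$ columns, we may assume $p=n$ and $\bY=\Diag(\by)$ with $y_1\ge\dots\ge y_n\ge0$.
Choose $k$ and $x\in[0,\sigma_k]$ so that $\blambda:=(\sigma_1,\dots,\sigma_{k-1},x,0,\dots,0)$ has the same sum as $\by$. Then $\by\prec\blambda$.
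Theorem~\ref{thm:rounding}(i), applied to the symmetric part of $\bA$, gives a random $\bm Z=\bQ\Diag(\blambda)\bQ^\top$ with
$\E\exp\langle\bA,\bm Z-\bY\rangle\le\exp(\sigma_1^2\|\bA\|^2/2)$.

Independently, let $\xi\in\{\pm\sigma_k\}$ have mean $x$, and let $\bm U$ be a uniformly distributed orthogonal matrix of order $d:=n-k$. The matrix
\[
\bX:=\bQ\big(\Diag(\sigma_1,\dots,\sigma_{k-1},\xi)\oplus\Diag(\sigma_{k+1},\dots,\sigma_n)\,\bm U\big)\bQ^\top
\]
has the required singular values. Given $\bQ$, we can write $\langle\bA,\bX-\bm Z\rangle=a(\xi-x)+\langle\bm M,\bm U\rangle$ with $|a|\le\|\bA\|$ and $\|\bm M\|\le\sigma_1\|\bA\|$.
By Hoeffding's lemma, the first term contributes a factor of at most $\exp(\sigma_1^2\|\bA\|^2/2)$.

If $d\ge1$, realize $\bm U$ through the polar decomposition $\bm\Gamma=\bm U\bm P$ of a $d\times d$ matrix with independent standard Gaussian entries. The two factors are independent, and $\E\bm P=\alpha\bm I$ by invariance.
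Since $\E\Tr\bm P^2=d^2$ and $\E\Tr\bm P^4=d^2(2d+1)\le3d^3$, H\"older's inequality gives $d^2\le(\alpha d)^{2/3}(3d^3)^{1/3}$, that is, $\alpha^2\ge d/3$. By Jensen's inequality,
\[
\E e^{\langle\bm M,\bm U\rangle}\le\E e^{\langle\bm M,\bm\Gamma\rangle/\alpha}=e^{\|\bm M\|_F^2/(2\alpha^2)}\le e^{3\|\bm M\|^2/2}.
\]
Multiplying the three factors proves the result.
\end{proof}

\section{Optimality of the Bounds}
\subsection{The Number of Constraints}
Consider instances of \eqref{eq:model} in which $n$ is even and $\cC$ consists of the single spectrum $\blambda^\pm:=(1,\dots,1,-1,\dots,-1)$, with $n/2$ entries of each sign.
Call such an instance \emph{$\gamma$-infeasible} if for every $\bX$ with this spectrum there is an $\ell$ with
\[
\langle\bA_\ell,\bX\rangle>b_\ell+\gamma\sqrt{\ln m}\;w(\bA_\ell)\,w(\blambda^\pm).
\]
By Theorem~\ref{thm:deterministic}, the relaxation of a $1$-infeasible instance with $m\ge2$ is infeasible. We show that this fails for a smaller constant, and that no efficient test can then take its place unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

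The reduction follows the approach of \cite{cnn} to the hardness of discrepancy, converting a large Euclidean residual into one badly violated inequality. It uses a standard fact about Gaussian polytopes \cite{gluskin}, which we prove in the form needed.

\begin{lemma}\label{lem:gauss}
Let $d\le n^2$ and $m=n^6$. Let $\bm g_1,\dots,\bm g_m$ be independent standard Gaussian vectors in $\R^d$, with entries rounded to multiples of $n^{-2}$.
With probability tending to one as $n\to\infty$,
\[
\max_\ell\langle\bm g_\ell,\br\rangle\ge\tfrac14\sqrt{\ln m}\,\|\br\|\qquad\text{for all }\br\in\R^d .
\]
\end{lemma}
\begin{proof}
First ignore the rounding and put $t:=\frac12\sqrt{\ln m}$. For large $n$, a standard Gaussian exceeds $t$ with probability at least $m^{-1/2}$.
For a fixed unit vector $\br$, the maximum is therefore below $t$ with probability at most $e^{-\sqrt m}=e^{-n^3}$.
Take a union bound over an $n^{-2}$-net of the unit sphere with at most $(3n^2)^{d}$ points.
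With probability tending to one, we also have $\|\bm g_\ell\|\le2n$ for all $\ell$. Passing from the net to the sphere then loses at most $2/n$, and rounding loses at most $1/n$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every sufficiently large even $n$, there is a $\gamma$-infeasible instance with $m=n^6$ whose relaxation \eqref{eq:relax} is feasible.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes feasible instances with rational data from $\gamma$-infeasible ones.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts the constraints are $\langle\bm g_\ell,\br(\bX)\rangle\le0$, where $\bm g_\ell$ is as in Lemma~\ref{lem:gauss} and $\br:\Symn\to\R^d$ is an affine map specified below.
Up to rounding, the resulting $\bA_\ell$ has independent $N(0,1/4)$ entries above the diagonal and centered Gaussian diagonal entries of variance at most $5$.
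The standard norm bound for such matrices \cite[Section~4.4]{vershynin} fails with exponentially small probability, so $w(\bA_\ell)\le C\sqrt n$ for all $\ell$ with probability tending to one.
Suppose that $\|\br(\bX)\|\ge\gamma_0\sqrt n$ on the orbit, for a constant $\gamma_0>0$. By Lemma~\ref{lem:gauss}, the instance is then $\gamma$-infeasible with probability tending to one, for a constant $\gamma$ depending only on $\gamma_0$.

For (a), take $\br(\bX):=(X_{ij})_{i\le j}$. On the orbit, $\|\br(\bX)\|^2\ge\|\bX\|_F^2/2=n/2$, while $\bY=\bm0$ is feasible for the relaxation.

For (b), we use the following result of Feige \cite{feige}. Consider 3CNF formulas in which each clause contains three distinct variables and each variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

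Take such a formula with $q$ clauses and encode true and false by $1$ and $-1$. For each clause with literals $l_1,l_2,l_3$, introduce two new $\pm1$ variables $u,u'$ and the equation
\[
l_1+l_2+l_3+u+u'=1 .
\]
The equation can be satisfied if the clause is true, and it is violated by at least $2$ otherwise.
This gives a system $\bm T\bx=\bm1$ in $N=13q/5$ variables. Each row and column of $\bm T$ has at most five nonzero entries, all equal to $\pm1$, so $\|\bm T\|\le5$.
Let $n:=2N$ and
\[
\br(\bX):=\big((X_{ij})_{i<j},\;\bm T\bx-\bm1\big),\qquad\text{where }\bx:=(X_{11},\dots,X_{NN}).
\]

If the formula is satisfiable, a $\pm1$ solution $\bx$ gives the feasible matrix $\Diag(\bx,-\bx)$.
In the other case, let $\bX$ be on the orbit and let $\bar\bx\in\{\pm1\}^N$ be a sign vector of $\bx$. The rows of $\bX$ are unit vectors, so
\[
\|\bx-\bar\bx\|^2=\sum_i(1-|x_i|)^2\le\sum_i(1-x_i^2)\le2\sum_{i<j}X_{ij}^2 .
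\]
Consequently,
\[
2\sqrt{\epsilon_0q}\le\|\bm T\bar\bx-\bm1\|\le\|\bm T\bx-\bm1\|+5\|\bx-\bar\bx\|\le9\|\br(\bX)\| .
\]
Since $q=5n/26$, this is the required lower bound.
The rounded Gaussians can be sampled to negligible total variation error in polynomial time, which completes the reduction.
\end{proof}

\subsection{The Gaussian Scale}
The scale $\rho(\blambda)/\sqrt2$ in Theorem~\ref{thm:rounding}(iii) is optimal within a factor $2\sqrt2$ for every spectrum. This remains true even if the rounding may depend on $f$.

\begin{theorem}\label{thm:scale}
Let $\blambda\in\R^n_\ge$ and $s\ge0$. Suppose that
\[
\min_{\blambda(\bX)=\blambda}f(\bX)\le\E f(\bY+s\bG)
\]
for every $\bY$ with $\blambda(\bY)\prec\blambda$ and every convex $f:\Symn\to\R$. Then $s\ge\rho(\blambda)/4$.
\end{theorem}
\begin{proof}
Fix $i<j$, and let $I:=\{i,\dots,j\}$ and $k:=|I|$. Obtain $\bY$ from $\Diag(\blambda)$ by replacing the entries in $I$ by their average.
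The affine function
\[
\phi(\bX):=\sum_{a<i}(\lambda_a-X_{aa})+\sum_{a\le j}(\lambda_a-X_{aa})
\]
vanishes at $\bY$. By Ky Fan's maximum principle, both sums are nonnegative on the orbit.
For $R>0$ take $f(\bX):=w(\bX_I)+R\,\phi(\bX)$, where $\bX_I$ is the principal submatrix indexed by $I$.
This function is convex. The bound $\E\lambda_1(\bG_I)\le2\sqrt k$ \cite{ds} and the symmetry of $\bG_I$ give $\E f(\bY+s\bG)\le4s\sqrt k$.

Letting $R\to\infty$ and using compactness, we find $\bX$ on the orbit with $\phi(\bX)=0$ and $w(\bX_I)\le4s\sqrt k$.
A projection that attains equality in Ky Fan's principle commutes with $\bX$, and the restriction of $\bX$ to its range carries the largest eigenvalues.
Applying this to the first $i-1$ and the first $j$ coordinates shows that $\bX_I$ has eigenvalues $\lambda_i,\dots,\lambda_j$.
Hence $\lambda_i-\lambda_j\le4s\sqrt{j-i+1}$.
\end{proof}

\section{Conclusion}
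We have shown that a generalized semidefinite program can be solved globally, up to an explicit additive error in its linear functionals, by solving one convex relaxation and applying a sequence of plane rotations.
Measured in eigenvalue spreads, the error is of order $\sqrt{\ln(m+1)}$ in every dimension, and this order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
For a general convex objective, imposing the nonconvex spectral constraint costs no more than smoothing the objective with Gaussian noise at a scale determined by the spectrum.

Several questions remain. Our step size was chosen to keep the analysis short, the resulting operation count is a polynomial of high degree, and we have not tested the method numerically.
Larger rotations, applied to many pairs at once, may lead to a practical procedure for initializing local methods such as that of \cite{glz}.
It would also be useful to determine the sharp constants in Theorem~\ref{thm:rounding} and to find an analogue for the multilinear singular values of tensors.

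\end{document}
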